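# Optimal Finite-Sample Inference for Spatial Treatment Effect Boundaries: Every Decay Curve, Every Design, and a Sharp $\sqrt{\log n}$ Price

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how precisely a spatial treatment effect boundary can be located when the decay curve is known only to be monotone and smooth. The boundary is the distance at which the curve falls to a given fraction of its source level. Kikuchi (2025a) states a normal approximation at rate $n^{-2/5}$ for a fixed curve with nonzero slope and a distance density bounded away from zero. Given bounds on curvature and noise, I construct a confidence set that is valid in finite samples, for any slope and any placement of the observations. At every curve, it contains each false boundary at most twice as often as any valid competitor whose noise variance is larger by a factor $C\sqrt{\log n}$, even a competitor designed for that curve. For regular designs and curves inside the class, both procedures use the same curvature bound. In general, the competitor's bound is larger by an absolute constant. The order $\sqrt{\log n}$ cannot be reduced. Under Kikuchi's slope and density conditions, the expected length is $O(n^{-2/5})$, with no logarithm. For point sources in the plane, the optimal length is of order $n^{-1/3}$, and the same set attains it.

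## 1 Introduction

A researcher choosing control units, or a regulator drawing a buffer zone, needs to know how far a treatment reaches. Kikuchi (2025a) measures this by the distance $d^*$ at which the mean outcome $m(d)$ falls to $\varepsilon m(0)$. The main result of that paper, its Theorem 4.2, states that a local linear plug-in estimator of $d^*$ is asymptotically normal at rate $n^{-2/5}$. Kikuchi (2025b) applies the method to bank branches.

That theorem leaves out cases that arise naturally. Around a point source in the plane, the density of distance vanishes at zero, exactly where $m(0)$ must be learned. Decay curves level off toward a background value, so the slope at the boundary may be tiny. Even in the regular case, the approximation contains an unknown bias as large as the standard error.

This paper replaces the approximation with a finite-sample guarantee and asks the strongest optimality question available. Can one confidence set rule out every false boundary as well as a procedure tailored to the true curve? It can, at a cost in sample size of order $\sqrt{\log n}$, and at no smaller cost.

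### 1.1 Main Findings

**Finding 1: One set is nearly most accurate at every curve and design.** No condition on the slope or the design density is needed (Theorems 4.1 and 4.2).

**Finding 2: The price is exactly of order $\sqrt{\log n}$.** For every valid set there is a curve at which its expected length is at least a quarter of the study range. At that curve, a tailored interval has vanishing expected length, even if its noise variance is multiplied by $o(\sqrt{\log n})$ (Theorem 4.3).

**Finding 3: The usual rates carry no logarithm.** If the distance density behaves like $d^\nu$ near the source and the curve crosses its threshold to order $k$, the set attains the optimal length $n^{-2/(k(5+\nu))}$ (Corollary 4.4). Kikuchi's setting is $\nu=0$, $k=1$.

**Finding 4: Spatial correlation can be accommodated.** A variant is always an interval and allows dependent errors, at an additional factor $\log\log n$ (Theorem 5.1).

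### 1.2 Contributions

**1. A bandwidth rule for arbitrary designs.** Three residual contrasts control the level, slope and sample norm of a discrepancy between two curves, however the observations cluster.

**2. A signed-square statistic.** Monotonicity lets distant observations inform the boundary, and their evidence may be spread over $\log n$ scales. I pool it with a statistic that increases in every residual, so one noise event rejects all false curves at once.

**3. A gluing construction.** Any curve that passes the residual checks can be replaced by a smooth monotone curve with the same boundary that is close to the truth on the whole sample. This is what permits comparison with all other procedures.

### 1.3 Relation to Literature

#### 1.3.1 Honest and Adaptive Inference

The benchmark I use is due to Pratt (1961). Donoho (1994) and Armstrong and Kolesár (2018) treat linear functionals, optimizing either the worst case or performance at a chosen function or class.

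The closest result is that of Cai, Low and Xia (2013). For the value of a monotone function at an interior point, they give one interval whose expected length is within a constant of the best possible at every function. Theorem 4.3 shows that the analogous statement for $d^*$ is false, and Theorem 4.1 gives the sharp replacement.

Armstrong (2015) shows that one-sided inference at an endpoint costs $\log\log n$ when adapting across Hölder exponents. Kwon and Kwon (2020) adapt across Lipschitz constants. Adapting to every individual curve turns out to cost more.

#### 1.3.2 Crossing Points and Treatment Reach

Tang, Banerjee and Michailidis (2011) give asymptotic inference for an inverse regression function at a known level. Juditsky and Nemirovski (2018) obtain nearly minimax estimators for functionals with convex sublevel and superlevel sets, a property $d^*$ shares. Their guarantee concerns the worst case. Li and Zhang (2026) study zero-effect regions by randomization inference. The effect of a vanishing density on rates for a function value is known from Gaïffas (2005).

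#### 1.3.3 Residual Regions and Cone Testing

Retaining all curves whose residuals look like noise is the approach of Davies, Kovac and Meise (2009); see also Dümbgen (2003). Their simultaneous calibration puts $n/\log n$ in place of $n$ in the rates.

Wei, Wainwright and Guntuboyina (2019) found the squared separation $\sqrt{\log n}$ for testing zero against the monotone cone. My lower bound adapts their multiscale mechanism, with a sparse prior of the kind used by Baraud (2002). The upper bound must handle an infinite-dimensional null, a curvature constraint and an arbitrary design. To my knowledge, neither bound was known for confidence sets for a crossing point.

### 1.4 Roadmap

Section 2 gives the model and Section 3 the benchmark. Section 4 constructs the set and states the main results. Section 5 relaxes the error assumptions, and Section 6 concludes. Longer proofs are in the Appendix.

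## 2 Theoretical Framework

### 2.1 Decay Curves and Boundaries

Scale distances to $[0,1]$, and fix $\varepsilon\in(0,1)$ and $\alpha\in(0,1/4]$. Write $\operatorname{curv}(f)$ for the Lipschitz constant of $f'$. Let $\mathcal F(M)$ be the class of nonincreasing $C^1$ functions on $[0,1]$ with $\operatorname{curv}\le M$, and put
$$L_t(m)=m(t)-\varepsilon m(0).$$

Let $\mathcal F^\circ(M)$ consist of the $C^2$ members of $\mathcal F(M)$ with $m'<0$ and $m(0)>\varepsilon m(0)>m(1)$. These are the curves of Kikuchi (2025a). For them, the boundary $d^*(m)$ is the unique root of $t\mapsto L_t(m)$.

### 2.2 Data Generating Process

**Assumption 2.1 (Sampling).** We observe $Y_i=m(D_i)+\xi_i$ for $i=1,\dots,n$. The distances $D_i\in[0,1]$ are fixed and not all equal. The errors are independent, with $\mathbb Ee^{s\xi_i}\le e^{s^2\sigma^2/2}$ for all real $s$.

**Assumption 2.2 (Shape).** $m\in\mathcal F(M)$.

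The upper bounds $M,\sigma>0$ are known. The errors may be heteroskedastic and asymmetric. Random distances are handled by conditioning.

I write $\mathbb P$ for the true law, and $\mathbb P_{g,\tau}$ for the law with curve $g$ and independent $N(0,\tau^2)$ errors. Also, $\|f\|^2=\sum_if(D_i)^2$, and $\|f\|_I$ restricts the sum to $D_i\in I$. The length $|S|$ of a set is its Lebesgue measure. Finally, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $J=1+\lfloor\log_2n\rfloor$. Positive constants $c,C$ may change from line to line.

**Definition 2.1 (Honesty).** A possibly randomized confidence set $S\subset[0,1]$ is *$(M,\tau)$-honest* if $\mathbb P_{g,\tau}(d^*(g)\in S)\ge1-\alpha$ for every $g\in\mathcal F^\circ(M)$.

## 3 Identification in Finite Samples

The evidence that a design can supply against a proposed boundary $t$ is measured by
$$\Delta_M(m,t)=\inf\{\|g-m\|:\ g\in\mathcal F(M),\ L_t(g)=0\}.$$

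**Theorem 3.1 (Benchmark, after Pratt).** If $S$ is $(M,\tau)$-honest, then for every curve $m$ and every $t\in(0,1)$,
$$\mathbb P_{m,\tau}(t\in S)\ge\Phi\big(z_\alpha-\Delta_M(m,t)/\tau\big).$$

*Proof.* Take $g\in\mathcal F(M)$ with $L_t(g)=0$. Extend it linearly, mollify at scale $\eta$, subtract $\eta d$, and add the constant that restores $L_t=0$. The result $g_\eta$ has negative derivative, so $\varepsilon g_\eta(0)=g_\eta(t)<g_\eta(0)$. Hence $g_\eta\in\mathcal F^\circ(M)$, with boundary $t$. Since $g_\eta\to g$ uniformly, $\mathbb P_{g,\tau}(t\in S)\ge1-\alpha$. The Neyman–Pearson lemma gives $\mathbb P_{m,\tau}(t\in S)\ge\Phi(z_\alpha-\|g-m\|/\tau)$. Optimize over $g$. ∎

*Remark 3.1.* Some curvature bound is necessary, as in Low (1997). Suppose all $D_i>0$. A narrow spike at the source can move the boundary to any $t\in(0,d^*)$ without changing the law of the data. A set that is honest for every $M$ must contain each such $t$ with probability at least $1-\alpha$.

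## 4 Nonparametric Inference

### 4.1 Bandwidth Selection

For an interval $I$, let $N(I)$ be the number of distances in $I$, and let $V(I)=\min_a\sum_{D_i\in I}(D_i-a)^2$. For $\delta>0$, define
$$h_\delta(x)=\min\Big\{h>0:\ Mh\sqrt{V([x-h,x+h])}\ge\delta\Big\}.$$
The left side of the inequality is nondecreasing, right-continuous, zero for small $h$ and unbounded, so the minimum exists.

With $h=h_\delta(x)$, let $W=W(x)=(x-h,x+h)$ and let $\overline W$ be its closure. Then
$$Mh\sqrt{V(W)}\le\delta\le Mh\sqrt{V(\overline W)},\qquad h_{\lambda\delta}(x)\le\lambda h_\delta(x)\quad(\lambda\ge1).\tag{1}$$

### 4.2 Residual Checks

**Definition 4.1 (Local check).** A vector $r\in\mathbb R^n$ passes $\mathcal L_\delta(x)$ if the contrasts
$$\frac{\sum_{D_i\in W}r_i}{\sqrt{N(W)}},\qquad\frac{\sum_{D_i\in\overline W}r_i}{\sqrt{N(\overline W)}},\qquad\frac{\sum_{D_i\in\overline W}(D_i-\bar D)r_i}{\sqrt{V(\overline W)}}$$
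are at most $\delta$ in absolute value. Here $\bar D$ is the mean distance in $\overline W$, and $0/0=0$.

The *right ray* of $x$ consists of the observations with $D_i\ge x+h_\delta(x)$. The *left ray* consists of those with $D_i\le x-h_\delta(x)$. Rank each ray outward from $x$, starting at 1 and breaking ties by index.

Block $j\ge0$ holds the observations with ranks $2^j,\dots,2^{j+1}-1$, and its *marker* is the distance with rank $2^j$. A ray has at most $J$ blocks, the last possibly incomplete. Put $Z_j(r)=2^{-j/2}\sum_{i\in\text{block }j}r_i$.

**Definition 4.2 (Full check).** The vector $r$ passes $\mathcal G_\delta(x)$ if it passes $\mathcal L_\delta$ at $x$ and at every marker of both rays, and if on each ray
$$\max_k\Big|\sum_{j\le k}Z_j(r)\,|Z_j(r)|\Big|\le\delta^2.\tag{2}$$

### 4.3 The Confidence Set

Let $\Lambda=\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$. The constant $\lambda_0\ge1$ depends only on $\alpha$ and is fixed in Appendix A.1.

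**Definition 4.3.** A point $t\in[0,1]$ belongs to $\hat S$ if there is $g\in\mathcal F(M)$ with $L_t(g)=0$ whose residuals $Y_i-g(D_i)$ pass
$$\mathcal L_{\lambda\sigma}(x)\quad\text{and}\quad\mathcal G_{\lambda\sigma J^{1/4}}(x)\qquad\text{for }x\in\{0,t\}\text{ and all }\lambda\in\Lambda.$$

The set $\{(Y,t):t\in\hat S\}$ is a projection of a Borel set, so it is universally measurable.

### 4.4 Finite-Sample Theory

**Theorem 4.1 (Optimality at every curve and design).** There are an absolute constant $K$, and constants $c,C,C_*$ depending only on $\alpha$, such that the following hold under Assumptions 2.1 and 2.2.

(i) *Coverage.* If $L_t(m)=0$, then $\mathbb P(t\in\hat S)\ge1-\alpha$.

(ii) *Exclusion.* For every $t\in(0,1)$,
$$\mathbb P(t\in\hat S)\le C\exp\left(-c\max\left\{\frac{\Delta_{KM}(m,t)^2}{\sigma^2\sqrt J},\ \frac{|L_t(m)|}{M\,[h_\sigma(t)^2+\varepsilon h_\sigma(0)^2]}\right\}\right).$$

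(iii) *Optimality.* Let $\tau^2=C_*\sigma^2\sqrt J$. Every $(KM,\tau)$-honest set $S$ satisfies
$$\mathbb P(t\in\hat S)\le2\,\mathbb P_{m,\tau}(t\in S)\ \text{ for all }t\in(0,1),\qquad\mathbb E|\hat S|\le2\,\mathbb E_{m,\tau}|S|.$$

The competitor in (iii) may be chosen with knowledge of $m$ and $t$. Averaging replicates divides the variance by their number, so $C_*\sqrt J$ can be read as a factor in sample size.

The factor $K$ can be removed when the design is regular.

**Theorem 4.2 (Comparison within the same class).** Let Assumption 2.1 hold and fix $A\ge1$. Suppose every interval $I\subset[0,1]$ with $|I|\ge n^{-1/5}$ satisfies $n|I|/A\le N(I)\le An|I|$. Suppose also that $m\in\mathcal F(M/2)$, $1/A\le m(0)\le A$ and $|m'|\le A$. Then Theorem 4.1 holds with $K=1$ and constants depending only on $(\alpha,\varepsilon,M,\sigma,A)$.

**Theorem 4.3 (The price is necessary).** Let $D_i=i/n$, and fix $M,\sigma$ and $K'\ge1$. There are $c,C>0$ such that the following holds for all large $n$. For every $(M,\sigma)$-honest set $S$, there is $m\in\mathcal F^\circ(M/2)$, with $M/300\le m(0)\le M$ and $|m'|\le M$, for which
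$$\mathbb E_{m,\sigma}|S|\ge1/4.$$
At the same curve and for every $\tau>0$, some $(K'M,\tau)$-honest interval $I$ has
$$\mathbb E_{m,\tau}|I|\le Cn^{-1/12}+\Phi\big(z_\alpha-c\,\sigma(\log n)^{1/4}/\tau\big).$$

The last bound tends to zero whenever $\tau^2/\sigma^2=o(\sqrt{\log n})$. Thus no procedure improves the order $\sqrt J$ in Theorem 4.1(iii) or Theorem 4.2, whatever constants replace $2$ and $K$. With equal noise levels, the ratio of expected lengths is at least $\exp(c\sqrt{\log n})$.

### 4.5 Rates

**Corollary 4.4.** Let the $D_i$ be i.i.d. with density $f(d)\ge cd^\nu$, where $\nu\ge0$, and let Assumption 2.1 hold conditionally on them. Fix $m\in\mathcal F(M)$ with $L_{d^*}(m)=0$ for some $d^*\in(0,1)$. Suppose $|L_t(m)|\ge c|t-d^*|^k$ on $[0,1]$, where $k\ge1$. Then
$$\mathbb E|\hat S|=O\big(n^{-2/(k(5+\nu))}\big).$$
Suppose also that $f(d)\le Cd^\nu$ near zero, $|L_t(m)|\le C|t-d^*|^k$ and $m\in\mathcal F(M/2)$. Then every set $S$ that is $(M,\sigma)$-honest given the distances has $\mathbb E_{m,\sigma}|S|$ of at least this order.

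The procedure uses neither $\nu$ nor $k$. Observations spread uniformly over a disk around the source have $\nu=1$, so the optimal rate with nonzero slope is $n^{-1/3}$.

*Remark 4.1.* The source level matters even when $\nu=0$. The expansion in the proof of Kikuchi's Theorem 4.2 contains the term $\varepsilon(\hat m(0)-m(0))$. This term has the same order as $\hat m(d^*)-m(d^*)$, but it is missing from the stated bias and variance. Nothing here relies on those formulas.

## 5 Extensions and Robustness

### 5.1 Spatial Correlation and Intervals

**Theorem 5.1.** In the setting of Theorem 4.1, replace the error condition by
$$\mathbb Ee^{a^\top\xi}\le e^{\sigma^2a^\top a/2}\qquad\text{for all }a\in\mathbb R^n.$$
Then there is a confidence *interval* $\hat I$ that satisfies (i), and satisfies (iii) with $\tau^2=C_*\sigma^2\sqrt J\log(eJ)$.

This covers every centered Gaussian field whose covariance matrix has largest eigenvalue at most $\sigma^2$. Stationarity is not required.

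### 5.2 Errors with Only Two Moments

**Theorem 5.2.** Suppose $m\in\mathcal F(M)$ and the errors are only centered and uncorrelated, with variances at most $\sigma^2$. Define $\hat S_0$ as in Definition 4.3, keeping only the checks $\mathcal L_{\lambda\sigma}$ and taking $\lambda_0^2=8/\alpha$. Then $\hat S_0$ satisfies Theorem 4.1(i). Under the density and crossing conditions of Corollary 4.4 with $\nu=0$ and $k=1$, $\mathbb E|\hat S_0|=O(n^{-2/5})$.

## 6 Conclusion

A single confidence set for the spatial boundary can be valid in finite samples and nearly most accurate at every smooth monotone curve, on every design. Not knowing the curve costs a factor of exactly order $\sqrt{\log n}$ in sample size. The rates of Corollary 4.4 lose nothing.

**Limitations.** The method needs upper bounds on curvature and noise. The constants are not optimized, and the proof gives $K=10^5$. The set $\hat S$ may be disconnected, and I do not give an efficient algorithm for the nonconvex constraint (2).

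**Future directions.** I have not determined the smallest possible $K$ for irregular designs, or whether the extra $\log\log n$ in Theorem 5.1 is needed.

## Appendix A: Proofs

Curves are extended linearly to $\mathbb R$ unless stated otherwise, and are identified with their vectors of design values. Write $e\preceq w$ if $e(s)$ lies between $0$ and $w(s)$ for every $s$. Let $\psi(z)=z|z|$.

For an interval $I$ of length $l$, let $\zeta_I$ be the $C^1$ cutoff that equals $1$ to the left of $I$ and $0$ to its right, with second derivative $-4/l^2$ on the first half of $I$ and $4/l^2$ on the second. Then $-2/l\le\zeta_I'\le0$.

The mean value theorem gives
$$\operatorname{curv}(w)\le B\ \text{ and }\ |w|\le Bh^2\text{ on }[x-h,x+h]\quad\Longrightarrow\quad|w'|\le3Bh\text{ there}.\tag{3}$$

### A.1 Proof of Theorem 4.1

**Lemma A.1 (Noise).** For $\lambda\ge1$ and any $x$, the probability that $\xi$ fails $\mathcal L_{\lambda\sigma}(x)$ or $\mathcal G_{\lambda\sigma J^{1/4}}(x)$ is at most $C_0e^{-c_0\lambda^2}$, where $c_0,C_0$ are absolute.

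*Proof.* By scaling, take $\sigma=1$. Each contrast has coefficient norm at most one. The local checks therefore fail with probability at most
$$6e^{-\lambda^2/2}+6(2J+1)e^{-\lambda^2\sqrt J/2}\le Ce^{-\lambda^2/4}.$$

For (2), first bound the mean of $\psi(Z_j)$, where $Z_j=Z_j(\xi)$. Let $\psi_\eta$ be the convolution of $\psi$ with the uniform law on $[-\eta,\eta]$. It is odd, $|\psi_\eta-\psi|\le\eta^2$, and $\psi_\eta''$ is $(2/\eta)$-Lipschitz.

Following Lindeberg, replace the summands of $Z_j$ one at a time by centered normals of the same variance. By Taylor's theorem, this changes $\mathbb E\psi_\eta(Z_j)$ by at most $C2^{-j/2}/\eta$. After replacement the mean is zero, by oddness. Taking $\eta=2^{-j/6}$ gives $|\mathbb E\psi(Z_j)|\le C2^{-j/3}$, which is summable.

The variables $X_j=\psi(Z_j)-\mathbb E\psi(Z_j)$ are independent and uniformly subexponential, so $\mathbb Ee^{sX_j}\le e^{Cs^2}$ for $|s|\le c$. Doob's inequality with $s=\pm c/\sqrt J$ gives
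$$\mathbb P\Big(\max_k\Big|\sum_{j\le k}X_j\Big|>\lambda^2\sqrt J-C\Big)\le C'e^{-c\lambda^2}.\qquad∎$$

Fix $\lambda_0\ge1$ so that $\sum_{\lambda\in\Lambda}2C_0e^{-c_0\lambda^2}\le\alpha$. The next four results are deterministic.

**Lemma A.2 (Windows).** Suppose $\operatorname{curv}(v)\le2M$, and the three contrasts of $v$ in $\mathcal L_\delta(x)$ are at most $2\delta$ in absolute value. Then $|v|\le14Mh_\delta(x)^2$ on $\overline W(x)$, and $\|v\|_{W(x)}\le8\delta$.

*Proof.* Write $h=h_\delta(x)$. The least squares slope of $v$ on $\overline W$ is a convex combination of difference quotients, so it equals $v'$ somewhere in $\overline W$. By (1), its absolute value is at most $2Mh$. Hence $|v'|\le6Mh$ on $\overline W$.

Since $N(\overline W)h^2\ge V(\overline W)$, (1) also bounds the sample mean of $v$ on $\overline W$ by $2Mh^2$ in absolute value. Thus $|v|\le2Mh^2+12Mh^2$.

Splitting $v$ on $W$ into its sample mean and the remainder gives $\|v\|_W\le2\delta+6Mh\sqrt{V(W)}\le8\delta$. ∎

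**Lemma A.3 (Rays).** Suppose $r$ and $r+v$ both satisfy (2) on a ray. Index the ray by rank, and let $f_1\ge f_2\ge\dots\ge0$ satisfy $f_i\le(v_i)_+$. Then $\sum_if_i^2\le12\delta^2$.

*Proof.* Let $a_j=f_{2^{j+1}-1}$, taken to be zero if that rank does not exist. We may assume $a_0>0$. Let $k$ be the last index with $a_k>0$. For $j\le k$ we have $\theta_j:=Z_j(v)\ge2^{j/2}a_j>0$.

For all real $z$ and all $\theta\ge0$,
$$\psi(z+\theta)-\psi(z)=\int_z^{z+\theta}2|s|\,ds\ge\theta^2/2.$$
Subtracting the two instances of (2) therefore gives $\sum_{j\le k}\theta_j^2\le4\delta^2$. Finally, $f\le a_j$ on block $j+1$, so $\sum_if_i^2\le a_0^2+\sum_j2^{j+1}a_j^2\le12\delta^2$. ∎

Block averages cannot detect a discrepancy that rises and falls inside a block. The next lemma removes such excursions while keeping the curvature bounded.

**Lemma A.4 (Truncation).** Suppose $\operatorname{curv}(w)\le B$ on $\mathbb R$ and $|w|\le Bh^2$ on $[x-h,x+h]$. There is $e\in C^1(\mathbb R)$ with the following properties.

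(a) $e=w$ on $(-\infty,x]$, $e\preceq w$, $e'\ge\min(w',0)$, and $\operatorname{curv}(e)\le73B$.

(b) $e_+$ is nonincreasing on $[x+h,\infty)$.

(c) Either $e\ge0$ on $[x+h,\infty)$, or this fails only within an interval $R=[y-\ell,y+\ell]$ on which $|w'|\ge7B\ell>0$. In the latter case, $y-\ell\ge x+h$ implies $\sup_R|e|\le2e(y-\ell)$.

*Proof.* Call an interval $I$ of length $l$ *admissible* if $w\le0$, $|w|\le9Bl^2$ and $|w'|\le9Bl$ on $I$. For such $I$, the product rule gives
$$\operatorname{curv}(\zeta_Iw)\le B+36B+36B,\qquad(\zeta_Iw)'\ge\zeta_Iw'\ge\min(w',0).$$
Let $I_0=(x+h/3,\ x+2h/3)$.

*Case 1: $w<0$ somewhere in $I_0$.* Let $I$ be the closure of the component of $\{w<0\}\cap(x,x+h)$ containing that point. If $I$ reaches $x$ or $x+h$, then $l\ge h/3$, and $I$ is admissible by (3). Otherwise $w$ vanishes at both ends of $I$, and Rolle's theorem gives $|w'|\le Bl$ and $|w|\le Bl^2$ on $I$. In both cases take $e=\zeta_Iw$, which vanishes beyond $x+h$.

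*Case 2: $w\ge0$ on $I_0$, with a zero $s\in I_0$.* Then $w'(s)=0$. Take $e=w\mathbf 1_{(-\infty,s]}$.

*Case 3: $w>0$ on $I_0$.* Let $I_1=[x+h/2,\ x+3h/5]$. Let $s_0$ be the first point of $I_1$ at which $w'\le0$, or its right endpoint if there is none. Put $e=w$ up to $x+h/2$, and $e'=\zeta_{I_1}w'$ from there to $s_0$. On this last stretch $0<e\le w$ and $e'\ge0$, and (3) bounds the curvature by $61B$.

Let $y\in(s_0,\infty]$ be the first zero of $w$ after $s_0$. On $[s_0,y)$, put $e=\chi w$, where
$$\chi(s)=\frac{e(s_0)}{w(s_0)}\exp\Big(-\int_{s_0}^s\frac{(w')_+}{w}\Big).$$
Then $e'=\chi\min(w',0)$. The function $\chi$ is nonincreasing, takes values in $(0,1]$, and is constant on intervals where $w'\le0$. The one-sided derivatives of $e$ agree at $s_0$: both equal $w'(s_0)$ if $s_0=x+h/2$, and both vanish otherwise.

Moreover, $e'$ is $B$-Lipschitz on $[s_0,y)$. To see this, take $s<s'$. If $w'<0$ throughout $[s,s']$, then $\chi$ is constant there. If not, $\min(w',0)$ vanishes somewhere in $[s,s']$, so $|e'(s)|+|e'(s')|\le B(s'-s)$.

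If $y=\infty$, the construction is complete. If $w'(y)=0$, put $e=0$ from $y$ on. Otherwise set $\ell=-w'(y)/(8B)>0$ and $\chi_*=\chi(y-)$. On $R=[y-\ell,y+\ell]$ we have $-9B\ell\le w'\le-7B\ell$. Hence $[y,y+\ell]$ is admissible, and $e=\chi_*\zeta_{[y,y+\ell]}w$ is a $C^1$ continuation satisfying (a) and (b).

If $y-\ell\ge x+h$, then $\chi=\chi_*$ on $[y-\ell,y)$. So $e(y-\ell)\ge7\chi_*B\ell^2$, while $\sup_R|e|\le9\chi_*B\ell^2$. This proves (c). ∎

**Proposition A.5 (Gluing).** Let $m,g\in\mathcal F(M)$ and $t\in[0,1]$. Suppose $r$ and $r+m-g$ both pass $\mathcal G_\delta(0)$ and $\mathcal G_\delta(t)$. Then, with $K=10^5$, some $\tilde g\in\mathcal F(KM)$ satisfies
$$\tilde g(0)=g(0),\qquad\tilde g(t)=g(t),\qquad\|\tilde g-m\|\le60\delta.$$

*Proof.* Let $v=m-g$. Lemma A.2 applies to $v$ at $0$, at $t$, and at all their markers.

*Step 1: the cost of one truncation.* Let $x\in\{0,t\}$ and $h=h_\delta(x)$. Let $w\preceq v$ have $\operatorname{curv}(w)\le B$, where $B\ge14M$. Lemma A.4 applies, and I call its output $e=\mathcal R_xw$. I claim that
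$$\|e\|_{[x,\infty)}\le20\delta.\tag{4}$$

On the window, $\|e\|_{W(x)}\le\|v\|_{W(x)}\le8\delta$. On the right ray, $e_+$ has norm at most $\sqrt{12}\,\delta$ by Lemma A.3. It remains to bound by $8\delta$ the norm of $e$ over the ray's observations in $R$.

Suppose $R$ contains a marker $b$ of this ray. Lemma A.2 and (3) give $7B\ell\le|w'(b)|\le3Bh_\delta(b)$. Thus $h_\delta(b)>2\ell$, so $R\subset W(b)$ and $\|e\|_R\le8\delta$.

Suppose instead that $R$ contains observations of the ray but no marker. Their ranks are consecutive, so they lie strictly between $2^j$ and $2^{j+1}$ for some $j$. The first $2^j$ observations then lie in $[x+h,y-\ell)$. By (b) and (c), $e\ge\frac12\sup_R|e|$ at each of them. The norm over $R$ is therefore at most $2\sqrt{12}\,\delta<8\delta$. This proves (4).

The checks are unchanged by reflecting the distances and negating the residuals. Applying the construction to $s\mapsto-w(-s)$ therefore gives a left truncation $\mathcal R_x^-w$. It equals $w$ on $[x,\infty)$, has the other properties in (a), and has norm at most $20\delta$ on $(-\infty,x]$.

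*Step 2: assembly.* Define
$$e_0=\mathcal R_0v,\qquad e_1=\mathcal R_t^-(v-e_0),\qquad e_2=\mathcal R_tv.$$
Use $B=14M$ for $e_0$ and $e_2$. For $e_1$ use $B=1024M$, noting that $v-e_0\preceq v$. Put $\tilde g=m-e_0-e_1$ on $[0,t]$ and $\tilde g=m-e_2$ on $[t,1]$.

Both pieces have the value and derivative of $g$ at $t$. Since $(v-e_0)(0)=0$, we have $e_1(0)=0$, so $\tilde g(0)=g(0)$. The curvature of $\tilde g$ is at most $(1+1022+73\cdot1024)M<KM$. The norm bound follows from (4).

It remains to check monotonicity. If $f$ is nonincreasing and $e'\ge\min(f'-g',0)$, then $(f-e)'\le\max(f',g')\le0$. Apply this to $(f,e)=(m,e_0)$, then to $(m-e_0,e_1)$, and then to $(m,e_2)$. ∎

**Completion of the proof.** For (i), take $g=m$ in Definition 4.3 and apply Lemma A.1.

For (ii), fix $\lambda\in\Lambda$. Outside an event of probability $2C_0e^{-c_0\lambda^2}$, the vector $\xi$ passes the checks of level $\lambda$ at $0$ and $t$. If also $t\in\hat S$ with witness $g$, then $\xi+m-g$ passes them too. Proposition A.5, Lemma A.2 and (1) give
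$$\Delta_{KM}(m,t)\le60\lambda\sigma J^{1/4},\qquad|L_t(m)|=|L_t(m-g)|\le14M\lambda^2[h_\sigma(t)^2+\varepsilon h_\sigma(0)^2].$$
Both inequalities are nonrandom. Taking the largest $\lambda\in\Lambda$ that violates one of them yields (ii). If there is no such $\lambda$, (ii) holds by enlarging $C$.

For (iii), put $x=\Delta_{KM}(m,t)/\tau$. If $x\le z_\alpha$, Theorem 3.1 gives $2\mathbb P_{m,\tau}(t\in S)\ge1$. Otherwise $x>2/3$, and for large $C_*$,
$$\mathbb P(t\in\hat S)\le Ce^{-cC_*x^2}\le\tfrac12e^{-x^2}\le2\Phi(-x)\le2\mathbb P_{m,\tau}(t\in S).$$
Integrating over $t$ gives the length bound. ∎

### A.2 Proof of Theorem 4.2

It suffices to show that
$$\Delta_M(m,t)\le C\,[\Delta_{KM}(m,t)+\sigma].\tag{5}$$
Then (ii) holds with $K=1$, and (iii) follows as above.

Take $g\in\mathcal F(KM)$ with $L_t(g)=0$. Put $\delta=\|g-m\|+\sigma$ and $H_0=(\delta^2/(n\sigma^2))^{1/5}\ge n^{-1/5}$. Let $c_1>0$ be a small constant.

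If $H_0\ge c_1$, use the curve $m-L_t(m)/(1-\varepsilon)$. It has $L_t=0$ and lies within $C\sqrt n\le C'\delta$ of $m$.

Now suppose $H_0<c_1$. For every $x\in[0,1]$, the set $[x-3H_0,x+3H_0]\cap[0,1]$ contains two intervals of length $H_0$ separated by $H_0$. Its $V$ is thus at least $nH_0^3/(2A)$, and the bandwidth at level $\delta$ is at most $CH_0$. Lemma A.2, with $KM$ in place of $M$, gives $|m-g|\le MH^2$ on $[0,1]$, where $H=CH_0\ge H_0$.

*Moving one value.* Fix $x\in\{0,t\}$ and suppose $a=m(x)-g(x)>0$. Let $p=-m'$, continued beyond $1$ with slope $M/2$. For real $b$, define
$$\rho_b(s)=\big(p(s)-M(s-b)_+\big)_+.$$
As $b$ varies, $\int_x^\infty\rho_b$ runs continuously from $0$ to $\infty$. Choose $b$ so that it equals $a$, and put $e(s)=\int_s^\infty\rho_b$ for $s\ge x$. Then $-(m-e)'=\min\{p,M(s-b)_+\}$, which is nonnegative and $M$-Lipschitz.

The function $\rho_b$ is $(3M/2)$-Lipschitz, and its integral over $[x,\infty)$ is at most $MH^2$. Hence $\rho_b\le2MH$ there. After $s_1=\max(x,b)$, it decreases at rate at least $M/2$ while positive. So $e$ vanishes beyond $s_1+4H$. On $[x,s_1]$ we have $0\le e=m-g(x)\le m-g$.

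On $[x-4H,x]$, continue $e$ by
$$-e'(s)=\big(\rho_b(x)-\tfrac M2(x-s)\big)_+\le p(s).$$
Then $e'(x-4H)=0$ and $e(x-4H)\le5MH^2$. Farther left, put $e=e(x-4H)\,(1-\zeta_{[x-11H,\,x-4H]})$. On both stretches, $e$ has curvature at most $M/2$ and $m-e$ is nonincreasing.

Thus $m-e\in\mathcal F(M)$, $(m-e)(x)=g(x)$, and
$$\|e\|\le\|m-g\|+5MH^2\sqrt{15AnH}\le C\delta.$$
On the support of $e$ within $[0,1]$, we have $|m-m(x)|\le MH^2+11AH$. The case $a<0$ follows by reflection. If $a=0$, take $e=0$.

*Moving both values.* Since $L_t(g)=0$, we have $m(0)-m(t)\ge(1-\varepsilon)/A-3MH^2$. For small $c_1$, the perturbations at $0$ and $t$ therefore have disjoint supports in $[0,1]$. Subtracting both from $m$ gives a member of $\mathcal F(M)$ with $L_t=0$ that lies within $C\delta$ of $m$. This proves (5). ∎

### A.3 Proof of Theorem 4.3

*Step 1: the curves.* Put $a=M/256$ and
$$m_0=a\,[\varepsilon+(1-\varepsilon)\zeta_{[1/4,1/2]}]\in\mathcal F(M/4).$$
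For $t\in[1/2,1)$ we have $L_t(m_0)=0$. Theorem 3.1 gives $\mathbb P_{m_0,\sigma}(t\in S)\ge3/4$ for these $t$.

Let $\eta=n^{-1/12}$ and $q=\lfloor\log_4(1/\eta)\rfloor$. For $1\le j\le q$, put $\ell_j=4^{-j}\eta\ge n^{-1/6}$ and
$$\phi_j(d)=\frac{\sigma}{\sqrt{6n\ell_j}}\,(1-d/\ell_j)_+^2.$$
The matrix $G_{jk}=\langle\phi_j,\phi_k\rangle/\sigma^2$ satisfies $0\le G_{jk}\le2^{-|j-k|}/6$, so its row sums are at most $1/2$. By Riemann approximation, $G_{jj}\to1/30$ uniformly in $j$.

For $\omega\in\{0,1\}^q$, put $u=\sum_j\omega_j\phi_j$ and $m_\omega=m_0+u$. The function $u$ is nonincreasing and vanishes beyond $\eta/4$. Also $u(0)=O(n^{-5/12})$ and $\operatorname{curv}(u)=O(n^{-1/12})$. So $m_\omega\in\mathcal F(M/2)$ for large $n$.

*Step 2: $S$ is long at some curve.* Draw the $\omega_j$ independently as Bernoulli variables with mean $\beta=1/(4\sqrt q)$. Let $\omega'$ be an independent copy, and write $|\omega|=\sum_j\omega_j$. Use $e^y-1\le2y$ on $[0,1]$. The $\chi^2$ divergence of the mixture of the laws $\mathbb P_{m_\omega,\sigma}$ from $\mathbb P_{m_0,\sigma}$ satisfies
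$$1+\chi^2=\mathbb Ee^{\omega^\top G\omega'}\le\mathbb E\exp\Big(2\beta\sum_j(G\omega')_j\Big)\le\mathbb Ee^{\beta|\omega'|}\le e^{2q\beta^2}=e^{1/8}.$$
The total variation distance is thus below $0.19$. Integrating over $t\in[1/2,1)$ shows that the prior mean of $\mathbb E_{m_\omega,\sigma}|S|$ is at least $0.28$.

We have $|S|\le1$, and $|\omega|\ge\sqrt q/8$ with probability tending to one. Hence some $\omega$ satisfies
$$\mathbb E_{m_\omega,\sigma}|S|\ge0.27,\qquad\|u\|^2\ge\sigma^2\sum_j\omega_jG_{jj}\ge c\,\sigma^2\sqrt{\log n}.$$

*Step 3: this curve is far from curves with distant boundaries.* Put $t_-=1/2-\eta$ and $t_+=1/2+\eta/\varepsilon^2$. Define the convex sets
$$H_-=\{g\in\mathcal F(K'M):L_{t_-}(g)\le0\},\qquad H_+=\{g\in\mathcal F(K'M):L_{t_+}(g)\ge0\}.$$

Take $g\in H_+$ and let $y=(g(0)-a)_+$. On $[0,\eta/4]$ we have $m_\omega-g\ge u-y$, so
$$\|m_\omega-g\|\ge\|u\|-y\sqrt{n\eta/4}.$$
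If $y>0$, then $g-m_\omega\ge\varepsilon y$ on $[1/2,t_+]$, so $\|m_\omega-g\|\ge y\sqrt{n\eta/4}$. Together these give $\|m_\omega-g\|\ge\|u\|/2$.

For $H_-$, note that $L_{t_-}(m_\omega)=32a(1-\varepsilon)\eta^2-\varepsilon u(0)\ge cn^{-1/6}$. On this design $h_\sigma=O(n^{-1/5})$ uniformly. Suppose $g\in\mathcal F(K'M)$ and $\|g-m_\omega\|\le\sigma\log n$. Lemma A.2 and (1), with $K'M$ in place of $M$, give $|g-m_\omega|\le Cn^{-2/5}\log^2n$ on $[0,1]$. Thus $g\notin H_-$ for large $n$.

Both sets are therefore at distance at least $c\sigma(\log n)^{1/4}$ from $m_\omega$. Mollifying $m_\omega$ and subtracting a tiny multiple of $d$ gives a curve $m\in\mathcal F^\circ(M/2)$ with the stated bounds. By continuity, it can be chosen with $\mathbb E_{m,\sigma}|S|\ge1/4$ and with distance at least $\Gamma=c\sigma(\log n)^{1/4}$ from both sets, after reducing $c$.

*Step 4: the tailored interval.* Projection onto the closure of $H_\pm$ in $\mathbb R^n$ gives unit vectors $w_\pm$ with $\langle w_\pm,g-m\rangle\ge\Gamma$ for all $g\in H_\pm$. Reject $H_\pm$ when $\langle w_\pm,Y-m\rangle<\Gamma-\tau z_\alpha$. Each test has level $\alpha$. Under $\mathbb P_{m,\tau}$, each fails to reject with probability $\Phi(z_\alpha-\Gamma/\tau)$.

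Let $I$ be $[t_-,t_+]$, extended to $0$ if $H_-$ is not rejected and to $1$ if $H_+$ is not rejected. A curve with boundary below $t_-$ lies in $H_-$, and one with boundary above $t_+$ lies in $H_+$. So $I$ is honest. Its expected length at $m$ is at most $t_+-t_-+\Phi(z_\alpha-\Gamma/\tau)$. ∎

### A.4 Proof of Corollary 4.4

Divide $[0,1]$ into bins of length $H=1/\lceil n^{1/(5+\nu)}\rceil$. By Chernoff's bound, every bin contains at least $cH^{-4}$ observations, outside an event of probability $o(1/n)$. Each interval $[x-3H,x+3H]$ contains three consecutive bins, so its $V$ is at least $cH^{-2}$. Hence $\sup_xh_\sigma(x)\le CH$. Theorem 4.1(ii) gives
$$\mathbb E|\hat S|\le C\int_0^1e^{-c|t-d^*|^k/H^2}\,dt+o(1/n)=O(H^{2/k}).$$

For the lower bound, let $u(d)=\frac M4(H-d)_+^2$. Then $m+\theta u\in\mathcal F(M)$ for $\theta\in[0,1]$, and $\mathbb E\|u\|^2\le CnH^{5+\nu}=O(1)$. With probability at least $1/2$, it follows that $\Delta_M(m,t)\le C$ for every $t>H$ with $0\le L_t(m)\le\varepsilon MH^2/4$. These $t$ include an interval of length $cH^{2/k}$. Apply Theorem 3.1 and integrate. ∎

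### A.5 Proof of Theorem 5.1

*The checks.* Define $\mathcal G'_\delta$ by replacing (2) with
$$\max_j|Z_j|\le\delta J^{-1/4},\qquad\max_k\Big|\sum_{j\le k}Z_j\Big|\le\delta J^{1/4}.$$
In Lemma A.3 we still have $\sum_{j\le k}\theta_j^2\le\max_{j\le k}\theta_j\sum_{j\le k}\theta_j\le4\delta^2$. So Proposition A.5 holds for $\mathcal G'_\delta$.

Nesting of windows gives $h_\delta(x')\le h_\delta(x)+|x-x'|$. Hence both functions $x\pm h_\delta(x)$ are nondecreasing. The check $\mathcal G'_\delta(x)$ depends on $x$ only through the numbers of distances strictly and weakly below these two points. Thus $[0,1]$ splits into at most $4n+1$ intervals, called cells, on each of which the check is constant.

Number the cells in order from 1. The *relatives* of cell $i$ are the existing cells numbered $2^l\lfloor i/2^l\rfloor$ or $2^l\lceil i/2^l\rceil$, for $l\ge0$. There are $O(J)$ of them. Any two cells $i\le i'$ have a common relative between them, namely the unique integer in $[i,i']$ divisible by the highest power of two.

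*The interval.* Put $\delta_\lambda=\lambda\sigma J^{1/4}\sqrt{\log(eJ)}$. Say that $r$ is *acceptable for $(t,\lambda)$* if it passes $\mathcal G'_{\delta_\lambda}$ at $0$ and on all relatives of the cell of $t$. Retain $t$ if some $g\in\mathcal F(M)$ with $L_t(g)=0$ has residuals acceptable for $(t,\lambda)$ at every $\lambda\in\Lambda$. Let $\hat I$ be the convex hull of the retained points.

Acceptability involves $O(J^2)$ linear contrasts. Each threshold is at least $\lambda\sigma\sqrt{\log(eJ)}$ times the coefficient norm. So for $\lambda^2\ge8$, $\xi$ is unacceptable with probability at most $Ce^{-\lambda^2/4}$. A large $\lambda_0$, depending only on $\alpha$, gives coverage.

*Exclusion.* Suppose $L_{t_0}(m)<0$, $t_0\in\hat I$, and $\xi$ is acceptable for $(t_0,\lambda)$. Some $t\ge t_0$ is retained, with witness $g$. Choose $s\in[t_0,t]$ in a common relative of the two cells. Proposition A.5 at $0$ and $s$ gives $\tilde g\in\mathcal F(KM)$, within $60\delta_\lambda$ of $m$, such that
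$$L_{t_0}(\tilde g)\ge L_s(\tilde g)=L_s(g)\ge L_t(g)=0.$$
A convex combination of $m$ and $\tilde g$ has $L_{t_0}=0$, so $\Delta_{KM}(m,t_0)\le60\delta_\lambda$. If $L_{t_0}(m)>0$, use a retained $t\le t_0$ and reverse the inequalities.

Choosing $\lambda$ as in A.1 gives
$$\mathbb P(t_0\in\hat I)\le C\exp\left(-\frac{c\,\Delta_{KM}(m,t_0)^2}{\sigma^2\sqrt J\log(eJ)}\right).$$
The comparison (iii) follows as before. ∎

### A.6 Proof of Theorem 5.2

By Chebyshev's inequality, $\xi$ fails the checks of level $\lambda$ at $0$ or $t$ with probability at most $6/\lambda^2$. These bounds sum over $\Lambda$ to $8/\lambda_0^2=\alpha$, which gives coverage.

On the design event of A.4 with $\nu=0$, we have $V([x-h,x+h])\ge cnh^3$ for $Cn^{-1/5}\le h\le1$. Hence $h_{\lambda\sigma}\le C(\lambda^2/n)^{1/5}$ for $1\le\lambda\le c\sqrt n$. By Lemma A.2, $t$ is excluded whenever $\xi$ passes at level $\lambda$ and $|t-d^*|>C(\lambda^2/n)^{2/5}$. Taking the largest such $\lambda\in\Lambda$ gives, conditionally on the design,
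$$\mathbb P(t\in\hat S_0)\le\min\Big\{1,\ \frac{C}{n|t-d^*|^{5/2}}\Big\}.$$
The integral over $t$ is $O(n^{-2/5})$. ∎
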